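# Robust Low Discounting and the Lower Long-Run Average Value in Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix the transitions of a dynamic programming problem, either Borel or countably supported, and let the bounded payoff function vary. Suppose that the discounted value functions converge in the weak topology for all payoffs in a set that is open in the supremum norm. We prove that for each of these payoffs the convergence is uniform, and that the limit is both the upper and the lower long-run average value. Hence the payoffs for which a weak limit exists but either conclusion fails form a nowhere dense set. The same is true of the payoffs for which the discounted and finite-horizon values of a given state converge to different limits. The main theorem becomes false if only continuous perturbations are allowed, if weak convergence is replaced by pointwise convergence, or if there are two players.

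## 1. INTRODUCTION

In dynamic programming (DP) with infinitely many states, the passage from low discounting to long-run averaging can fail in several ways. Lehrer and Sorin (1992) proved that uniform convergence of the discounted values is equivalent to that of the finite-horizon values, but that the two pointwise limits may differ. Ziliotto (2016) extended the equivalence to stochastic games. Even a uniform limit may exceed the lower long-run average value (Monderer and Sorin, 1993; Lehrer and Monderer, 1994a). Renault (2014) asked whether uniform convergence carries over to all patient weightings of the stages; see Ziliotto (2018) for positive and negative results.

The known general criteria under which the limit is the lower value require more than convergence. Mertens and Neyman (1981) assume that the discounted values have bounded variation. Renault (2011) assumes norm precompactness of an auxiliary family of value functions. Renault and Venel (2017) and Venel and Ziliotto (2016) impose Lipschitz or continuity conditions on a compact state space.

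Lehrer and Monderer (1994b) required less. They assumed convergence only in the weak topology of the space of bounded measurable functions, and identified the limit as the Markov *upper* long-run average value. In their interpretation, a patient decision maker typically resembles an optimist, who evaluates averages by their lim sup, rather than a pessimist, who uses the lim inf.

We ask whether the two distinctions drawn there, weak versus uniform and optimist versus pessimist, can survive all small changes in the payoff. We show that neither can. If weak convergence holds throughout a neighborhood of a bounded payoff, even along a single sequence of discount factors, then it is uniform and extends to all patient weightings. Moreover, a pessimist can secure the limit up to $\varepsilon$ with a pure strategy. The transitions may be Borel or countably supported, and no compactness, continuity or recurrence is assumed.

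The reason is that a weak limit is always the largest cluster point of the patient values, whereas a limit that persists under perturbations turns out to be the smallest. The second fact needs no uniformity in the state, and so it also gives a generic Tauberian theorem for pointwise limits.

For an uncontrolled chain, the mean ergodic theorem turns weak convergence into norm convergence for each payoff separately. With control this is false (Example 7.1). The closest precedents for our method that we know are linear: the gliding hump arguments of Schur and of Phillips (1940), and the uniform ergodic theorem of Lotz (1985). Here the decision maker can change his strategy to avoid a perturbation, so we build the humps out of value functions.

Section 2 collects standard facts, and Section 3 states the results. Section 4 reduces the main theorem to a stability property of approximate upper bounds on the value. Section 5 reduces that property to a statement about a single state, which is proved in Section 6. Section 7 treats compact-continuous problems and gives the counterexamples.

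## 2. PRELIMINARIES

Let $B(S)$ be the space of bounded real functions on a set $S$, with the supremum norm. Weak convergence always refers to this Banach space. It has the same meaning in any closed subspace containing the sequence, and it implies pointwise convergence. We use three facts from Dunford and Schwartz (1958).

- The weak limit of a sequence is a norm limit of convex combinations of terms of arbitrarily large index (Mazur).
- Every sequence in a relatively weakly compact set has a weakly convergent subsequence (Eberlein–Šmulian).
- A bounded sequence of continuous functions on a compact metric space converges weakly iff it converges pointwise to a continuous function.

A function $u$ on a standard Borel space is *upper semianalytic* if every set $\{u>c\}$ is analytic. Such functions are universally measurable. The class contains the Borel functions and is closed under nonnegative linear combinations, finite minima, pointwise limits, and precomposition with Borel maps (Bertsekas and Shreve, 1978, Section 7.7).

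**Lemma 2.1.** *Let $d:S\to[0,1]$ be universally measurable, and let countably many probability measures on $S$ be given. There is a Borel function $p$ with $d\le p\le1$ that equals $d$ almost everywhere for each of them.*

*Proof.* Take a Borel version of $d$ for a dominating probability measure, and set it equal to $1$ on a Borel null set that contains the exceptional set. ∎

An *evaluation* is a probability distribution $\theta=(\theta_t)_{t\ge0}$. As in Renault (2014), up to a factor of at most 2, its *impatience* is
$$I(\theta)=\theta_0+\sum_{t\ge0}|\theta_{t+1}-\theta_t|.$$
The discounted evaluation $\theta_t=(1-\lambda)\lambda^t$ has impatience $2(1-\lambda)$, and the $n$-stage average has impatience $2/n$. A sequence $(\theta^j)$ is *patient* if $I(\theta^j)\to0$.

## 3. THE MODEL AND STATEMENT OF RESULTS

We fix a set of states $S$, a set of actions $A$, and a transition function $q:S\times A\to\Delta(S)$, of one of two kinds.

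- *Discrete.* The sets $S$ and $A$ are arbitrary. Every $q(s,a)$ and every mixed action has countable support, and all measurability requirements below are void. This includes every deterministic problem.
- *Borel.* The spaces $S$ and $A$ are standard Borel, $q$ is Borel, and strategies are universally measurable.

A *payoff* is a bounded Borel function on $S\times A$. The space of payoffs carries the supremum norm. A *tax* is a Borel function $p:S\to[0,1]$.

A strategy $\sigma$, which may depend on the history, and an initial state $s$ determine an expectation $E_{\sigma,s}$ on plays $(Z_0,A_0,Z_1,A_1,\dots)$. Let $\mathcal F_t$ denote the history up to $Z_t$, and let $\tau$ be the shift on plays. Functions on $S$ or $S\times A$ are regarded as functions of $(Z_0,A_0)$. We write
$$qu(s,a)=\int u\,dq(s,a),\qquad \operatorname{val}\Phi(s)=\sup_\sigma E_{\sigma,s}\Phi .$$

Call a function $\Phi$ of the play *admissible* if it is a uniform limit of bounded upper semianalytic functions of finitely many coordinates. Backward induction on histories gives the following standard result (Bertsekas and Shreve, 1978, Propositions 7.47, 7.48 and 7.50).

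**Lemma 3.1.** *If $\Phi$ is admissible, then $\operatorname{val}\Phi$ is upper semianalytic. For every $\varepsilon>0$, some pure strategy $\sigma$ satisfies $E_{\sigma,s}\Phi\ge\operatorname{val}\Phi(s)-\varepsilon$ for all $s$.*

By playing $a$ and then such a strategy, we obtain for every payoff $g$
$$g(s,a)+q(\operatorname{val}\Phi)(s,a)\le\operatorname{val}(g+\Phi\circ\tau)(s).\tag{3.1}$$

Let $M(s,\theta)$ be the set of probability measures on plays of the form
$$\mu(\Phi)=\sum_t\theta_t\,E_{\sigma,s}(\Phi\circ\tau^t),$$
where $\sigma$ is a strategy. For $\mu\in M(s,\theta)$ and bounded measurable $\Phi$, summation by parts gives
$$|\mu(\Phi\circ\tau^n)-\mu(\Phi)|\le nI(\theta)\|\Phi\|.\tag{3.2}$$
The continuation of a strategy after a history is again a strategy. Hence, for admissible $\Phi$,
$$\mu(\Phi)\le\mu(\operatorname{val}\Phi).\tag{3.3}$$

The *$\theta$-value* of a payoff $f$ is
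$$V^f_\theta(s)=\sup_{\mu\in M(s,\theta)}\mu(f),$$
and $V^f_\lambda$ denotes the discounted value. Put $X_t=f(Z_t,A_t)$ and $\bar X_m=\frac1m\sum_{t<m}X_t$. The *upper* and *lower long-run average values* are
$$\overline V(s)=\sup_\sigma\limsup_mE_{\sigma,s}\bar X_m,\qquad\underline V(s)=\sup_\sigma\liminf_mE_{\sigma,s}\bar X_m.$$

We call $f$ *regular* if there is a function $V$ with the following properties.

**(R1)** $\|V^f_\theta-V\|\to0$ as $I(\theta)\to0$.

**(R2)** $E_{\sigma,s}(\limsup_m\bar X_m)\le V(s)$ for all $\sigma$ and $s$.

**(R3)** For every $\varepsilon>0$ there are a pure strategy $\sigma$ and an integer $m_0$ such that, for all $s$,
$$E_{\sigma,s}(\liminf_m\bar X_m)\ge V(s)-\varepsilon\quad\text{and}\quad\inf_{m\ge m_0}E_{\sigma,s}\bar X_m\ge V(s)-\varepsilon .$$

For a regular payoff $\underline V=\overline V=V$, and $V$ is a pathwise uniform value in the sense of Venel and Ziliotto (2016).

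**Theorem A.** *Let $0\le f\le1$, and let $(\theta^j)$ be a patient sequence along which $V^f_{\theta^j}$ converges weakly. Suppose that for every tax $p$ there is an $r\in(0,1]$ such that $V^{f-rp}_{\theta^j}$ converges weakly. Then $f$ is regular.*

**Theorem B.** *Let $0\le f\le1$ and $s\in S$, and let $(\theta^j)$ be a patient sequence along which $V^f_{\theta^j}(s)\to c$. Suppose that for every tax $p$ there is an $r\in(0,1]$ such that $V^{f-rp}_{\theta^j}(s)$ converges. Then*
$$c=\liminf_{I(\theta)\to0}V^f_\theta(s).$$

**Corollary C.** *For an open set $O$ of payoffs, the following are equivalent.*

1. *There is one patient sequence along which $V^f_{\theta^j}$ converges weakly for every $f\in O$.*
2. *The set $\{V^f_\lambda:0\le\lambda<1\}$ is relatively weakly compact for every $f\in O$.*
3. *Every $f\in O$ is regular.*

**Corollary D.** *Fix a patient sequence. The payoffs $f$ that are not regular, but for which $V^f_{\theta^j}$ converges weakly, form a nowhere dense set.*

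**Corollary E.** *Fix a state and two patient sequences. The payoffs for which the values at that state converge along both sequences, but to different limits, form a nowhere dense set. In particular, this applies to the discounted and finite-horizon values.*

Nowhere density refers to the space of all payoffs. We do not claim that convergence itself is typical. Corollary D says that on an open dense set of payoffs, either weak convergence fails or (R1)–(R3) all hold.

The corollaries follow quickly from the theorems. Positive affine changes of payoff preserve convergence and regularity, so Theorem A gives $1\Rightarrow3$. The map $\lambda\mapsto V_\lambda^f$ is norm continuous on $[0,1)$, which gives $3\Rightarrow2$. By Lemma 4.1(c) below, all weak limits along patient sequences coincide, so the Eberlein–Šmulian theorem gives $2\Rightarrow1$.

Since $\|V^f_\theta-V^g_\theta\|\le\|f-g\|$, the convergence assumptions in Corollaries D and E define closed sets of payoffs. By Theorems A and B, the exceptional payoffs lie in the boundaries of these sets. The boundary of a closed set is nowhere dense.

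## 4. REDUCTION TO CEILINGS

In Sections 4–6 we fix $0\le f\le1$ and write $V_\theta$ for $V^f_\theta$. The symbol $o(1)$ denotes a quantity that tends to $0$ as $I(\theta)\to0$, uniformly in $s$ and in $\mu\in M(s,\theta)$, when all other data are fixed.

Let $\eta\ge0$. A universally measurable function $u:S\to[0,1]$ is an *$\eta$-ceiling* if

**(C1)** $qu(s,a)\le u(s)+\eta$ for all $(s,a)$;

**(C2)** $\mu(f)\le\mu(u)+\eta+o(1)$.

The rate in (C2) may depend on $u$. Put $\omega(\theta,\eta)=\sum_t\theta_t\min\{1,t\eta\}$. For fixed $\theta$, this tends to $0$ with $\eta$. By (C1),
$$\mu(u)\le u(s)+\omega(\theta,\eta)\qquad\text{for }\mu\in M(s,\theta).\tag{4.1}$$

**Lemma 4.1.**

(a) *A convex combination of $\eta$-ceilings is an $\eta$-ceiling.*

(b) *$V_\theta$ is an $I(\theta)$-ceiling.*

(c) *If $V_{\theta^j}\to V$ weakly along a patient sequence, then $V$ is a $0$-ceiling and $V_\theta\le V+o(1)$. In particular, $V(s)=\limsup_{I(\theta)\to0}V_\theta(s)$.*

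*Proof.* Part (a) is clear.

For (b), let $\Psi=\sum_t\theta_tX_t$, so that $V_\theta=\operatorname{val}\Psi$. Since $\|\Psi\circ\tau-\Psi\|\le I(\theta)$, (3.1) with $g=0$ gives (C1). For $\mu\in M(s,\theta')$, (3.3) and (3.2) give
$$\mu(V_\theta)\ge\mu(\Psi)\ge\mu(f)-\omega(\theta,I(\theta')),$$
which proves (C2).

For (c) we use Mazur's theorem, as do Lehrer and Monderer (1994b). Together with (a) and (b), it shows that $V$ is within $\eta$ of an $\eta$-ceiling for every $\eta>0$. Hence $V$ is a $0$-ceiling. Now (C2) and (4.1) give $\mu(f)\le V(s)+o(1)$. ∎

Weak convergence alone therefore gives a uniform upper bound. The hypothesis on taxes supplies the lower bound, in the following form.

**Lemma A1.** *Under the assumptions of Theorem A, let $V$ be the weak limit. For every $\varepsilon>0$ there is an $\eta>0$ such that every $\eta$-ceiling $u\le V+\eta$ satisfies $u\ge V-\varepsilon$.*

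**Proposition 4.1.** *Lemma A1 implies Theorem A.*

*Proof of Proposition 4.1.* Property (R1) is immediate from Lemmas 4.1 and A1.

The function $V$ is upper semianalytic. Under every strategy, $H_t=V(Z_t)$ is a supermartingale with values in $[0,1]$. Let $H_\infty$ be its almost sure limit.

Given $\eta>0$, we decompose the stage payoffs as follows. Let $W_m=\operatorname{val}(\sum_{t<m}X_t)$. By Lemma 4.1(c), there is an integer $C\ge1$ with $W_C/C\le V+\eta$. Put $w=\frac1C\sum_{m<C}W_m$, so that $0\le w\le C$. By (3.1), $f+qW_m\le W_{m+1}$. Averaging over $0\le m<C$ gives
$$e:=V+\eta+w-qw-f\ \ge0 .$$
With $e_t=e(Z_t,A_t)$ and $\xi_t=w(Z_{t+1})-qw(Z_t,A_t)$, we have
$$X_t=H_t+\eta-e_t+w(Z_t)-w(Z_{t+1})+\xi_t.\tag{4.2}$$

The $\xi_t$ are martingale differences bounded by $C$, so their averages tend to $0$ almost surely. Thus $\limsup_m\bar X_m\le H_\infty+\eta$ almost surely. Since $\eta$ is arbitrary, (R2) follows.

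For (R3) we use a variant of the auxiliary criterion of Renault (2011). For $n\ge N$, let
$$Y^{N,n}=\min\{H_n,\bar X_N,\bar X_{N+1},\dots,\bar X_n\}.$$

**Lemma 4.2.** *For every $\delta\in(0,1)$ there is an $N$ such that $\operatorname{val}Y^{N,n}\ge V-3\delta$ for all $n\ge N$.*

*Proof of Lemma 4.2.* Let $\kappa=\delta/4$. By Lemma A1, choose $\eta>0$ such that every $2\eta$-ceiling $u\le V$ satisfies $u\ge V-\kappa\delta$. Take the decomposition (4.2) for this $\eta$. Choose an integer $L\ge1/\eta$, and then $N\ge\max\{L/\delta,\,C/\kappa\}$ such that
$$\sum_{m\ge N}\exp\left(-\frac{m\kappa^2}{2C^2}\right)\le\eta .$$
Fix $n\ge N$, and put
$$R=\min_{N\le m\le n}\bar X_m,\qquad\Phi=(1-\kappa)H_n+\kappa\min\{H_n,R+\delta\}.$$
The function $\Phi$ is admissible, and $0\le\Phi\le H_n$. We claim that
$$\mu(\Phi)\ge\mu(f)-2\eta-o(1).\tag{4.3}$$

Let $G=\max_{0\le m\le n}\sum_{t<m}(e_t-\kappa)$, which is bounded and nonnegative. Consider the events
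$$B_1=\Big\{\max_{t\le n}|H_t-H_n|>\kappa\Big\},\quad B_2=\Big\{\min_{N\le m\le n}\frac1m\sum_{t<m}\xi_t<-\kappa\Big\},\quad B_3=\{G>0\}.$$
Outside their union, (4.2) gives $R\ge H_n-4\kappa$, and so $\Phi=H_n$. Therefore
$$\Phi\ge H_n-\kappa(1_{B_1}+1_{B_2}+1_{B_3}).\tag{4.4}$$

Since $1-H_t$ is a nonnegative submartingale,
$$\mu\big((H_1-H_0)^2\big)\le\mu\big((1-H_1)^2\big)-\mu\big((1-H_0)^2\big)\le I(\theta).$$
By (3.2), $\mu(|H_{t+1}-H_t|)=o(1)$ for each $t<n$. Hence $\mu(B_1)=o(1)$.

The Azuma–Hoeffding inequality, applied from each stage onward, gives $\mu(B_2)\le\eta$.

For $B_3$ we use the argument of Garsia (1965). On $B_3$ we have $G\le e_0-\kappa+G\circ\tau$. Off $B_3$ we have $G=0\le e_0+G\circ\tau$. Thus $\kappa1_{B_3}\le e_0+G\circ\tau-G$. By (3.2) and the definition of $e$,
$$\kappa\mu(B_3)\le\mu(e)+o(1)=\mu(V)-\mu(f)+\eta+o(1).$$
Since $\mu(H_n)=\mu(V)+o(1)$, these three estimates and (4.4) prove (4.3).

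Now let $\Psi=\frac1L\sum_{t<L}\Phi\circ\tau^t$ and $u=\operatorname{val}\Psi$. Since $\|\Psi\circ\tau-\Psi\|\le1/L\le\eta$, (3.1) gives (C1). By (3.3), (3.2) and (4.3),
$$\mu(u)\ge\mu(\Psi)\ge\mu(f)-2\eta-o(1).$$
So $u$ is a $2\eta$-ceiling. Also $u\le V$, because $\Phi\le H_n$. The rate in (C2) depends on $n$, but Lemma A1 does not involve that rate. Hence
$$u\ge V-\kappa\delta.\tag{4.5}$$

For $t<L$ we have $R\circ\tau^t\le R+L/N\le R+\delta$, and therefore
$$\Phi\circ\tau^t\le(1-\kappa)H_{n+t}+\kappa\min\{H_{n+t},R+2\delta\}.$$
The right side is concave and nondecreasing in $H_{n+t}$, and $R$ is $\mathcal F_n$-measurable. Conditioning on $\mathcal F_n$ and applying Jensen's inequality gives
$$E_{\sigma,s}(\Phi\circ\tau^t)\le(1-\kappa)V(s)+\kappa\big(E_{\sigma,s}Y^{N,n}+2\delta\big).$$
Thus $u\le(1-\kappa)V+\kappa(\operatorname{val}Y^{N,n}+2\delta)$. Together with (4.5), this proves the lemma. ∎

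We finish by concatenating blocks, as in Renault (2011). Let $\delta_k=\varepsilon2^{-k}$ for $k\ge1$. Let $N_k$ be given by Lemma 4.2 for $\delta_k/4$, and choose $n_k\ge\max\{N_k,\,N_{k+1}/\delta_k\}$. By Lemma 3.1, there is a pure strategy $\sigma_k$ with
$$E_{\sigma_k,s}Y^{N_k,n_k}\ge V(s)-\delta_k\quad\text{for all }s.$$
Put $t_1=0$ and $t_{k+1}=t_k+n_k$. Let $\sigma$ start $\sigma_k$ afresh at stage $t_k$, and set $Y_k=Y^{N_k,n_k}\circ\tau^{t_k}$. Writing $E$ for $E_{\sigma,s}$, we have
$$Y_k\le H_{t_{k+1}},\qquad EH_{t_k}-\delta_k\le EY_k\le EH_{t_{k+1}}\le EH_{t_k}.$$
It follows that $EY_k\ge V(s)-\varepsilon$ for all $k$, and that $EH_\infty\ge V(s)-\varepsilon$. Also $\sum_kE(H_{t_{k+1}}-Y_k)\le\varepsilon$, so $Y_k\to H_\infty$ almost surely.

For $t_k<m\le t_{k+1}$,
$$\bar X_m\ge\frac1m\Big(\sum_{i<k}n_iY_i+(m-t_k)Y_k\Big)-\frac{N_k}m,$$
and $N_k/m\le\delta_{k-1}$ when $k\ge2$. Hence $\liminf_m\bar X_m\ge H_\infty$ almost surely, and $E\bar X_m\ge V(s)-2\varepsilon$ for all $m\ge N_1/\varepsilon$. This proves (R3). ∎

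## 5. REDUCTION TO A SINGLE STATE

**Lemma A2.** *Under the assumptions of Theorem B, let $u_k$ be an $\eta_k$-ceiling, where $\eta_k\to0$. Then $\liminf_ku_k(s)\ge c$.*

By Lemma 4.1(b), this lemma implies Theorem B.

**Proposition 5.1.** *Lemma A2 implies Lemma A1.*

*Proof.* Suppose that Lemma A1 fails. Then there are $\delta>0$, numbers $\eta_k\to0$, $\eta_k$-ceilings $u_k\le V+\eta_k$, and states $s_k$ such that
$$u_k(s_k)\le V(s_k)-\delta .$$
Put $d_k=(V-u_k)^+$. The assumptions of Theorem A imply those of Theorem B at every state. So, by Lemma A2,
$$d_k\to0\quad\text{pointwise}.\tag{5.1}$$

Choose $\mu_{k,j}\in M(s_k,\theta^j)$ with $\lim_j\mu_{k,j}(f)=V(s_k)$. We have $d_l\le V-u_l+\eta_l$ and $\mu_{k,j}(V)\le V(s_k)$. Property (C2) of $u_l$ therefore gives
$$\limsup_j\mu_{k,j}(d_l)\le2\eta_l\quad\text{for all }k,l.\tag{5.2}$$

Let $\varepsilon=\delta/2$. Choose $k_1<j_1<k_2<j_2<\cdots$ as follows.

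1. By (5.1) and dominated convergence, take $k_i$ so large that $2\eta_{k_i}<\varepsilon2^{-i}$ and $\mu_{k_a,j_b}(d_{k_i})\le\varepsilon2^{-i}$ for all $a\le b<i$.
2. By (5.2), take $j_i$ so large that $\mu_{k_a,j_i}(d_{k_l})\le\varepsilon2^{-l}$ for all $a,l\le i$.

By Lemma 2.1, there is a tax $p\ge\sup_id_{k_i}$ with $\mu_{k_a,j_b}(p)\le\varepsilon$ whenever $a\le b$. Choose $r\in(0,1]$ such that, for $g=f-rp$, the sequence $V^g_{\theta^j}$ has a weak limit $V'$. Using the measures $\mu_{k_a,j_b}$ and letting $b\to\infty$, we get
$$V'(s_{k_a})\ge V(s_{k_a})-r\varepsilon\quad\text{for every }a.\tag{5.3}$$

On the other hand, let $k=k_a$ and $\mu\in M(s_k,\theta^j)$. Since $p\ge V-u_k$, Lemma 4.1(c) and (4.1) give
$$\begin{aligned}\mu(g)&\le\mu(f-V)+(1-r)\mu(V)+r\mu(u_k)\\&\le\rho_j+V(s_k)-r\delta+\omega(\theta^j,\eta_k),\end{aligned}\tag{5.4}$$
where $\rho_j\to0$ and $\rho_j$ does not depend on $k$ or $\mu$.

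Fix a Banach limit, and let $\phi(v)$ be its value on the sequence $(v(s_{k_a}))_{a\ge1}$. Then $\phi\in B(S)^*$. By (5.4), $\phi(V^g_{\theta^j}-V)\le\rho_j-r\delta$ for each $j$. Weak convergence gives $\phi(V'-V)\le-r\delta$. But (5.3) gives $\phi(V'-V)\ge-r\delta/2$, a contradiction. ∎

## 6. THE PROOF OF LEMMA A2

Suppose that $b=\liminf_ku_k(s)<c$, and fix $0<\varepsilon<c-b$. We construct one tax that destroys convergence at every rate $r\in(0,1]$. Along one subsequence of the evaluations no good strategy can avoid it. Along another, some good strategy pays almost nothing.

We may assume that $u_k(s)\to b$ and that $\eta_k$ is nonincreasing. Choose $\mu_j\in M(s,\theta^j)$ with $\mu_j(f)\to c$. The assumptions are inherited by subsequences of $(\theta^j)$. By a diagonal argument, we may therefore assume that $\lim_j\mu_j(u_ku_l)$ exists for all $k$ and $l$.

**Lemma 6.1.** *There are $\eta_k$-ceilings $v_k$ with $v_k(s)\to b$ such that, as $k\to\infty$,*
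$$\sup_{l\ge k}\mu_j(|v_k-v_l|)\to0\ \text{ for each }j,\qquad\sup_{l\ge k}\,\limsup_j\mu_j(|v_k-v_l|)\to0.$$

*Proof.* We use the familiar Hilbert space argument with convex combinations of almost minimal norm. On the linear span of the $u_k$, define the nonnegative quadratic form
$$Q(v)=\lim_j\mu_j(v^2)+\sum_{j\ge1}2^{-j}\mu_j(v^2).$$
Let $K_k$ be the convex hull of $\{u_l:l\ge k\}$, and let $\alpha_k=\inf_{K_k}Q$. The sequence $(\alpha_k)$ is nondecreasing and bounded. Choose $v_k\in K_k$ with $Q(v_k)\le\alpha_k+1/k$. Then $v_k$ is an $\eta_k$-ceiling, and $v_k(s)\to b$.

For $l\ge k$, the midpoint of $v_k$ and $v_l$ belongs to $K_k$. Hence
$$Q(v_k-v_l)=2Q(v_k)+2Q(v_l)-4Q\Big(\frac{v_k+v_l}2\Big)\le2(\alpha_l-\alpha_k)+\frac4k .$$
This tends to $0$ uniformly in $l\ge k$. Both assertions now follow from the Cauchy–Schwarz inequality. ∎

*Proof of Lemma A2.* Choose integers $k_1<m_1<l_1<n_1<k_2<\cdots$ as follows.

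1. By Lemma 6.1, take $k_i$ so large that, for all $l\ge k_i$ and all $a<i$,
$$\mu_{n_a}(|v_{k_i}-v_l|)<\varepsilon2^{-i},$$
and that, for all $l\ge k_i$,
$$\limsup_j\mu_j(|v_{k_i}-v_l|)<\varepsilon2^{-i}.$$
2. By (C2), take $m_i$ such that $\mu(f-v_{k_i})\le\eta_{k_i}+1/i$ for all $\mu\in M(s,\theta^{m_i})$.
3. By (4.1), take $l_i$ such that $\mu(v_{l_i})\le b+1/i$ for all $\mu\in M(s,\theta^{m_i})$. Put $d_i=|v_{k_i}-v_{l_i}|$.
4. By the second inequality in step 1, take $n_i$ such that $\mu_{n_i}(d_a)<\varepsilon2^{-a}$ for all $a\le i$.

Steps 1 and 4 give $\mu_{n_i}(d_a)<\varepsilon2^{-a}$ for all $i$ and $a$. By Lemma 2.1, there is a tax $p\ge\sup_ad_a$ with $\mu_{n_i}(p)\le\varepsilon$ for every $i$. So, for every $r\in(0,1]$,
$$\liminf_iV^{f-rp}_{\theta^{n_i}}(s)\ge c-r\varepsilon.\tag{6.1}$$

Since $p\ge v_{k_i}-v_{l_i}$, steps 2 and 3 show that every $\mu\in M(s,\theta^{m_i})$ satisfies
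$$\mu(f-p)\le\mu(f-v_{k_i})+\mu(v_{l_i})\le b+\eta_{k_i}+2/i .$$
Writing $f-rp=(1-r)f+r(f-p)$, we obtain
$$\limsup_iV^{f-rp}_{\theta^{m_i}}(s)\le c-r(c-b).\tag{6.2}$$

As $\varepsilon<c-b$, (6.1) and (6.2) show that $V^{f-rp}_{\theta^j}(s)$ converges for no $r\in(0,1]$. This contradicts the assumption. ∎

Theorems A and B are now proved.

## 7. AN APPLICATION TO COMPACT-CONTINUOUS PROBLEMS, AND EXAMPLES

A problem is *compact-continuous* if $S$ and $A$ are compact metric spaces, $f$ is continuous, and $qu$ is continuous for every continuous $u$. Lehrer and Monderer (1994b) apply their theorem to economic models of this type. In such a problem $\operatorname{val}$ preserves continuity. Weak convergence of the values thus means pointwise convergence to a continuous function.

For these problems, Theorem A needs only upper semicontinuous perturbed payoffs.

**Proposition 7.1.** *In a compact-continuous problem, Theorem A remains true if its assumption on taxes is imposed only for lower semicontinuous taxes.*

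*Proof.* The weak limit $V$ is continuous. So are the ceilings $V_\theta$ and $\operatorname{val}\Psi$ to which Lemma A1 is applied in Section 4. Lemmas A1 and A2 are therefore needed only for continuous ceilings. In that case the functions $\sup_id_{k_i}$ of Section 5 and $\sup_ad_a$ of Section 6 are suprema of continuous functions, and they can themselves serve as the taxes. ∎

Continuous taxes do not suffice.

**Example 7.1 (continuous perturbations).** The states are machines $n$ and prototypes $n'$ for $n\ge2$, a common limit $\infty$ of these two sequences, and an isolated absorbing state $\partial$. Let $\beta_n=1/(n\ln n)$. There are three actions.

- *Run* leads to $\partial$ with probability $\beta_n$ at $n$, $1/n$ at $n'$, and $0$ at $\infty$. Otherwise the state is unchanged.
- *Improve* leads from $n$ to $n+1$, and from $n'$ to $n$ with probability $1/n$. Otherwise the state is unchanged.
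- *Scrap* leads to $\partial$.

Let $g$ be any continuous payoff, so that the problem is compact-continuous. Put
$$c_0=\max_ag(\partial,a),\qquad c=\max\{c_0,\ g(\infty,\text{run}),\ g(\infty,\text{improve})\}.$$
Clearly $V^g_\lambda(\partial)=c_0$. We claim that $V^g_\lambda\to c$ at all other states.

For the upper bound, note that under any strategy the expected time spent at $n$ is at most $1/\beta_n$, and at $n'$ at most $n$. Scrap is used at most once outside $\partial$. So the continuity of $g$ gives $\limsup_\lambda V^g_\lambda\le c$.

For the lower bound, a prototype can be turned into a machine in finite expected time. From a machine, scrapping yields $c_0$ in the limit, and improving forever yields $g(\infty,\text{improve})$. Finally, one can improve for $m=\lceil\varepsilon/(1-\lambda)\rceil$ stages and then run. Since $\beta_m/(1-\lambda)\to0$, this yields at least $g(\infty,\text{run})-2\varepsilon\|g\|$ in the limit.

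The limit function is continuous. Hence *the discounted values converge weakly for every continuous payoff*.

Now let $f$ equal $1$ for running outside $\partial$, and $0$ otherwise. Then $c=1$. For $\lambda=1-1/n$, the Bellman equation gives $V^f_\lambda(n')\le1-\lambda+\lambda^2V^f_\lambda(n')$, so that $V^f_\lambda(n')\le2/3$. The convergence is not uniform.

Starting from machine $n$, the probability of entering $\partial$ right after stage $t$ is at least $\beta_{n+t}EX_t$. Hence $\sum_t\beta_{n+t}EX_t\le1$. The sequence $(\beta_n)$ is decreasing and has a divergent sum, so summation by parts forces $\liminf_mE\bar X_m=0$. Thus $\underline V(n)=0<c$.

All the values involved are 1-Lipschitz in the payoff. Both failures therefore persist for every continuous $g$ with $\|g-f\|<1/6$.

**Example 7.2 (pointwise convergence).** Let $A=\{0,1,2,\dots\}$ and $S=A\cup\{*\}$. Action $a$ leads from $*$ to state $a$, and every action leads from $n$ to $\max\{n-1,0\}$.

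For every payoff $g$, we have $V^g_\lambda(n)\to\sup_ag(0,a)$. Lemma 4.1(b), applied to the problem without $*$ after normalizing $g$, shows that the lim sup of $\sup_nV^g_\lambda(n)$ is at most its lim inf. This supremum differs from $V^g_\lambda(*)$ by $O(1-\lambda)$. So the discounted values converge at every state, for every payoff.

Take the payoff equal to $1$ at the states $n\ge1$ and to $0$ elsewhere. The limit at $*$ is $1$, although every play has long-run average $0$. Weak convergence in Theorem A therefore cannot be replaced by pointwise convergence.

**Example 7.3 (two players).** Consider a zero-sum stochastic game with an absorbing state $\partial$ and states $(k,i)$, where $k\ge2$ and $i\in\{0,1\}$. At $(k,i)$ the maximizer either runs or names an integer $m\ge2$.

- If he runs, the minimizer chooses $l\ge k$. The next state is $\partial$ with probability $1/k$, and $(l,1)$ otherwise.
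- If he names $m$, the next state is $(m,0)$ with probability $1/k$, and $(k,0)$ otherwise.

Let $f(k,i)=i$ and $f(\partial)=0$. Let $g$ be any function of the state with $\|g-f\|\le1/4$, and put $c=\liminf_lg(l,1)$. The minimizer can keep every payoff after the first below any given number greater than $c$. Hence $V^g_\lambda(k,i)\le c+(1-\lambda)$.

The maximizer can run forever, or he can first reach an arbitrarily large $m$ and then run. These two options give
$$V^g_\lambda(k,i)\ge\max\Big\{\inf_{l\ge k}g(l,1)-2(1-\lambda)-\frac2{k(1-\lambda)},\ \ c-2(k+1)(1-\lambda)\Big\}.$$
So, for $\varepsilon>0$ and $\lambda$ near $1$, the inequality $|V^g_\lambda(k,i)-c|>\varepsilon$ can hold only if $\varepsilon/8\le k(1-\lambda)\le8/\varepsilon$. Every sequence $\lambda_j\to1$ has a subsequence along which these sets of states are disjoint. A bounded sequence with disjoint supports is weakly null. Hence $V^g_\lambda$ converges weakly for every such $g$.

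For $g=f$, the limit is $1$ outside $\partial$. Take $\lambda=1-1/k$, and write $V^f_\lambda(k,i)=(1-\lambda)i+\lambda y$. The minimizer's choice $l=k$ shows that $y\le1-\lambda+\lambda^2y$, so $V^f_\lambda(k,0)\le1/2$. The convergence is not uniform, and Theorem A does not extend to two players.
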